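# The Simplex Method with Random Shifts Is Well Behaved

Claude

*Autonomous unpublished manuscript*

## ABSTRACT

Consider a linear program with $m$ equations, $n$ variables and data scaled to unit size. Suppose that its optimal basis survives all data perturbations of size $\rho>0$. We construct a randomized simplex method that shifts the right-hand side and the costs between pivots. If the arithmetic and the linear solver have accuracy $\varepsilon\le\rho/n^{C}$, where $C$ is an absolute constant, the method finds the exact optimal basis with probability at least $3/4$. Its operation count is polynomial in $n$ and $\log(1/\rho)$.

Applied to randomly perturbed data, the method is well behaved, even on degenerate problems. Every answer is the exact solution of a problem within $n^{O(1)}\binom nm\varepsilon$ of the given one, and an answer is produced with probability at least $1/2$ if all problems this close are solvable. An exponential constant is unavoidable for any algorithm that takes its answer from a slightly perturbed basic system, if the solver is known only to be normwise backward stable.

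## 1. INTRODUCTION

Our subject is the effect of rounding errors on a complete run of the simplex method for linear programming (LP).

Bartels and Golub [3, 4] showed how to perform individual simplex steps stably. Ogryczak [19] asked whether the whole method is *well behaved*, that is, whether its answer solves a problem within $O(\varepsilon)$ of the given one. He observed that at a degenerate vertex the last linear solve can destroy this property. He also obtained a forward error bound, assuming that there is no cycling and that $\varepsilon$ is small enough for an optimal basis to be recognized.

Three questions remain. How small must $\varepsilon$ be? Can the method be made to reach the optimal basis at that precision? Can shifting the data, as practical codes do, restore good behavior?

Section 2 fixes the model and defines the radius $\rho(d)$ within which the optimal basis of the data $d$ persists. Section 3 analyzes simplex steps under random shifts.

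Section 4 gives the principal result. If $\rho(d)>0$, a randomized simplex method finds and certifies the optimal basis in polynomially many operations, using

$$\log_2(1/\rho(d))+O(\log n)$$

binary digits. Data uncertain by more than $\rho(d)$ do not determine an optimal basis, so the leading term is sharp in this sense. Nothing is assumed about the other bases, which may be degenerate or nearly singular. We deduce that the method, preceded by a random perturbation of the data, is well behaved with constant $n^{O(1)}\binom nm$.

Section 5 shows that a constant $2^{\Omega(n)}$ is necessary for simplex-type algorithms, even with perturbed data, when the solver may commit any error of the permitted norm. For such algorithms the best constant is therefore exponential in $n$.

Earlier work gives partial answers. Fletcher's treatment of degeneracy [13] guarantees termination under rounding, whereas the EXPAND procedure can cycle [14]. Casablanca et al. [7] prove that a floating-point simplex method reproduces the exact pivot sequence at some precision. That precision depends on all the bases, and their pivot bound is exponential. The condition number $1/\rho(d)$ is, up to the choice of norm, that of Cheung and Cucker [8]. Their interior-point method [9] finds the optimal basis with $\varepsilon$ a fixed power of $\rho(d)/n$. Our proof of good behavior needs the first power of $\rho(d)$.

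Several ingredients are borrowed. Moving the right-hand side and the costs together is Dantzig's self-dual parametric method [11]. Exponentially distributed shifts are used, in exact arithmetic, in the polynomial simplex algorithm of Kelner and Spielman [18] and in the analysis of Bach et al. [2]. Repeated halving of bounds on the solution follows Chubanov [10]. Perturbing the input to make sign tests reliable is the controlled perturbation of [15].

The result is theoretical, and the polynomials have large degree. The method changes the shifts between pivots and returns to stored bases, so it is not a pivot rule on a fixed polytope. It does not simulate higher precision.

## 2. PRELIMINARIES

We consider the problem with data $d=(A,b,c)$,

$$\min\{c^Tx:\ Ax=b,\ x\ge0\},\tag{2.1}$$

where $A$ is $m\times n$ and $1\le m<n$. A *basis* is a set $B$ of $m$ indices with $A_B$ nonsingular, and $N$ is its complement. It determines

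$$x_B=A_B^{-1}b,\qquad x_N=0,\qquad y=A_B^{-T}c_B,\qquad s=c-A^Ty.$$

It is *optimal* if $x,s\ge0$, and *strictly optimal* if $x_B,s_N>0$. By complementary slackness, a strictly optimal basis is the only optimal basis.

For vectors, matrices and data, $\|\cdot\|$ is the largest absolute value of an entry. We call $d$ *scaled* if $\|A\|,\|b\|,\|c\|\in[1/2,1]$. Nonzero $A,b,c$ can be scaled by powers of two, after which absolute and relative normwise perturbations agree within a factor of two. Unit vectors are written $e_j$, and $w_+$ is the componentwise positive part of $w$. We write $\phi\preceq\psi$ if $\phi\le n^{C}\psi$ for an absolute constant $C$.

A problem is *regular* if $A$ has rank $m$, some feasible $x$ is positive, and some $y$ satisfies $A^Ty<c$. We use Robinson's theorem [20] in the following form. All problems sufficiently near a regular problem are regular and solvable. As the data converge to it, their primal and dual optimal solutions approach its optimal sets, which are bounded.

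Our model of computation is as follows.

1. Arithmetic operations and the generation of random variates have relative error at most $\varepsilon$. Comparisons, counters and multiplications by powers of two are exact. There is no overflow or underflow.
2. Given a square system $Mw=r$, the *solver* returns $w$ such that $(M+E)w=r$ for some $\|E\|\le\varepsilon\|M\|$. It may refuse only if some such $M+E$ is singular.

Householder factorization satisfies (2) when $\varepsilon$ is a suitable polynomial in $m$ times the unit roundoff [16, Chapter 19]. Within these bounds the errors are arbitrary and may depend on the whole past of the computation.

**DEFINITION 2.1.** A vector $x^\varepsilon$ is a *$K$-solution* of $d$ if $\|x^\varepsilon-x\|\le K\varepsilon\|x\|$ for an optimal solution $x$ of some $d'$ with $\|d'-d\|\le K\varepsilon$. An algorithm is *well behaved with constant* $K=K(m,n)$ if, for all scaled $d$ and all $\varepsilon\le1/K$:

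1. every answer is a $K$-solution;
2. an answer is given with probability at least $1/2$ whenever all problems within $K\varepsilon$ of $d$ are solvable.

This expresses the notion described in words in [19], with a range of $\varepsilon$ that does not depend on $d$.

**DEFINITION 2.2.** The *radius* $\rho(d)$ is the supremum of the numbers $r$ such that one basis is optimal for all $d'$ with $\|d'-d\|\le r$. It is zero if there is no such $r$.

## 3. SIMPLEX STEPS UNDER RANDOM SHIFTS

In this section the problem has the following special form. The general case is reduced to it in Section 4.

**DEFINITION 3.1.** Let $\rho\le1/2$ be a power of two. A problem is *normalized with margin $\rho$* if:

1. $\|d\|\le1$, and $A$ contains the $m\times m$ identity matrix;
2. it has an optimal basis $B^*$ with $\|x^*\|,\|y^*\|,\|s^*\|\le1$;
3. $B^*$ stays optimal under all changes of $b$ and $c$ of norm at most $\rho$.

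**LEMMA 3.2.** *Every $r\in R^m$ and every $f\in R^n$ can be written as*

$$r=A\zeta,\quad |\zeta|\le\frac{\|r\|}{\rho}x^*,\qquad\qquad f=A^Ty+\zeta',\quad |\zeta'|\le\frac{\|f\|}{\rho}s^*.$$

*Moreover, $x_i^*\ge\rho$ for $i\in B^*$, and $s_j^*\ge\rho$ for $j\notin B^*$.*

*Proof.* Use $B^*$ to form the basic solution $\zeta$ for the right-hand side $r$ and the reduced costs $\zeta'$ for the cost vector $f$. If $\|r\|=\|f\|=\rho$, condition (3) gives $x^*\pm\zeta\ge0$ and $s^*\pm\zeta'\ge0$. The bounds follow by homogeneity. For the last assertion take $r=A_i$ and $f=e_j$. ∎

The algorithm maintains *widths* $u,v\in(0,1]^n$. Their entries are powers of two, and the product $u_jv_j$ is the same for every $j$. They are *valid* if $x^*\le u$ and $s^*\le v$. Put $U=\operatorname{diag}(u)$ and $V=\operatorname{diag}(v)$. For *shifts* $p,q\in R^n$ consider

$$\min\{(c+Vq)^Tx:\ Ax=b+AUp,\ x\ge0\}.\tag{3.1}$$

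For the analysis, put

$$a=U^{-1}x^*,\quad z=V^{-1}s^*,\quad P=a+p,\quad Q=z+q,\quad W=\ker(AU).$$

Since $UV$ is a multiple of the identity, $W^\perp$ is the range of $V^{-1}A^T$. In the variables $\xi=U^{-1}x$ and $\sigma=V^{-1}s$, the primal and dual equations of (3.1) become

$$\xi\in P+W,\qquad\sigma\in Q+W^\perp.$$

A basis $B$ has the scaled *tableau* $T_{ij}=(A_B^{-1}A_j)_i\,u_j/u_i$, for $i\in B$ and $j\in N$. Its *values* are the $n$ components of

$$\xi_B=P_B+TP_N,\qquad \sigma_N=Q_N-T^TQ_B.\tag{3.2}$$

Let $\tau=\max(1,\|T\|)$. We call $B$ *$\theta$-safe* if $\tau\le1/\theta$ and all its values are at least $\theta$. By (3.2),

$$\|w\|\le n\tau\|\zeta\|\quad\text{if }w\in\zeta+W,\ w_N=0,\quad\text{or if }w\in\zeta+W^\perp,\ w_B=0.\tag{3.3}$$

An optimal pair satisfies $(\xi-P)^T(\sigma-Q)=0$ and $\xi^T\sigma=0$. Hence

$$\xi^TQ+\sigma^TP=P^TQ.\tag{3.4}$$

Fix $\gamma=1/(256n^2)$ and $R=16n^3/\gamma$. If $P,Q\in[\gamma,4n]^n$, then (3.4) bounds every component of every optimal pair by $R$.

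Values and tableau columns are computed in the usual way: solve with $A_B$ or $A_B^T$, form the nonbasic reduced costs, and scale by the widths. Hats denote computed quantities.

Some widths will fall to about $\rho^2$, which may be far below $\varepsilon$. The next lemma shows that rounding errors nevertheless remain small in the scaled variables. Put $\eta=\varepsilon/\rho$.

**LEMMA 3.3.** *There is a polynomial $\Pi=\Pi(n)\ge1$ with the following property. Suppose that the widths are valid, $\|p\|,\|q\|\le4n$, $L\ge1$, and $\Pi\eta L\le1$.*

*(a) If $B$ is a basis with $\tau\le L$, the solver does not refuse, and the computed values and tableau entries have errors at most $\Pi\eta L^2$.*

*(b) If a set $B$ of $m$ indices yields a computed tableau with $\|\hat T\|\le L$, then $B$ is a basis and $\tau\le2L$.*

*Proof.* The computed basic solution satisfies $A\hat x=b+AUp+r$ with $\|r\|\preceq\varepsilon(1+\|\hat x\|)$, and $\|\hat x\|\le\|\hat\xi\|$. Lemma 3.2 and $x^*\le u$ give

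$$\hat\xi\in P+\zeta+W,\qquad\|\zeta\|\preceq\eta(1+\|\hat\xi\|).$$

With $\hat s_B=0$, we likewise have $A^T\hat y+\hat s=c+Vq+f$, where $\|f\|\preceq\varepsilon(1+\|\hat y\|)$. The identity columns of $A$ show that $\|\hat y\|\preceq1+\|\hat s\|$. Lemma 3.2 and $s^*\le v$ then give

$$\hat\sigma\in Q+\zeta'+W^\perp,\qquad\|\zeta'\|\preceq\eta(1+\|\hat\sigma\|).$$

For $j\in N$, let $\hat w^j$ have basic part $-\hat T_{\cdot j}$ and nonbasic part $e_j$. The same argument, applied to the system with right-hand side $u_jA_j$, gives

$$\hat w^j\in\zeta^j+W,\qquad\|\zeta^j\|\preceq\eta\|\hat w^j\|.$$

(a) By (3.3), the error in each of these three vectors is $\preceq\eta L(1+\text{its computed norm})$. The exact vectors have norm $\preceq L$. For $\Pi$ large enough, this gives the stated error bound.

If some admissible $A_B+E$ were singular, a scaled null vector $w\ne0$ would satisfy $w_N=0$ and $w\in\zeta+W$ with $\|\zeta\|\preceq\eta\|w\|$. Then (3.3) would give $\|w\|<\|w\|$. So the solver does not refuse.

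(b) The vectors $\hat w^j-\zeta^j$ lie in $W$. Their nonbasic parts form a matrix that differs from the identity by $\preceq\eta L$, and so is nonsingular. As $\dim W=n-m$, the projection of $W$ onto the coordinates in $N$ is bijective. Thus $B$ is a basis. Now (3.3) gives $\|\hat T-T\|\le n\tau\max_j\|\zeta^j\|\le\tau/2$, whence $\tau\le2L$. ∎

We next show that random shifts keep the optimal tableau small, although $A$ is left unchanged. Part (b) uses an elementary case of the area formula for monotone maps; compare [1].

**LEMMA 3.4.** *Let the components of $P$ and $Q$ be independent. Suppose that each is a constant in $[\gamma,4n]$ plus an exponential variable with mean in $[\omega,1]$. Then a strictly optimal basis exists almost surely, and the following hold.*

*(a) Given this basis, a specified value is at most $\theta$ with probability at most $\theta/\omega$. Two specified values are at most $\theta$ and $\theta'$, respectively, with probability at most $\theta\theta'/\omega^2$.*

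*(b) Its tableau satisfies $\mathbb E\,\tau^2\preceq\omega^{-2}$.*

*Proof.* Since $P,Q>0$, both the primal and the dual are feasible, so an optimal basis exists. By (3.2), almost surely no value of any basis is zero.

(a) Fix $B$ and condition on $P_N,Q_B$. By (3.2), the values are independent, and each is an exponential variable plus a constant. The basis is strictly optimal exactly when all are positive. Conditioning on this event preserves independence. By the lack of memory of the exponential distribution, it also leaves each density bounded by $1/\omega$.

(b) Fix $i\ne j$ and all components except $P_j,Q_i$. Let $\Omega$ be the set of pairs $(P_j,Q_i)$ for which there is a strictly optimal basis with $i\in B$, $j\in N$ and $T_{ij}\ne0$. On $\Omega$ define

$$\Phi(P_j,Q_i)=(\xi_i,\sigma_j).$$

On the region of each basis, $\Phi$ is affine with Jacobian matrix $\operatorname{diag}(T_{ij},-T_{ij})$.

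We claim that $\Phi$ is injective. Take two points with solutions $(\xi,\sigma)$ and $(\xi',\sigma')$, and denote differences by $\Delta$. We have $(\Delta\xi-\Delta P)^T(\Delta\sigma-\Delta Q)=0$ and $\Delta P^T\Delta Q=0$. Therefore

$$-\xi^T\sigma'-\xi'^T\sigma=\Delta\xi^T\Delta\sigma=\Delta P_j\,\Delta\sigma_j+\Delta Q_i\,\Delta\xi_i.$$

If the images agree, the right side vanishes, so $\xi^T\sigma'=0$. Strict optimality forces the two bases to coincide, and then $T_{ij}\ne0$ forces the two points to coincide. Consequently, the integral of $T_{ij}^2$ over a measurable part of $\Omega$ equals the area of its image.

Write each random component as a constant plus a multiple of a standard exponential variable. Let $S$ be one plus the sum of the $2n-2$ standard variables that are fixed. Consider the region where the other two have sum in $[k-1,k)$. There the density of $(P_j,Q_i)$ is at most $e^{1-k}\omega^{-2}$, and by (3.4) all values are at most $R(S+k)^2$. Hence

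$$\mathbb E\big[T_{ij}^2;\ i\in B,\ j\in N\big]\le\frac{R^2}{\omega^2}\sum_{k\ge1}e^{1-k}\,\mathbb E(S+k)^4\preceq\omega^{-2}.$$

Summing over $i$ and $j$ proves (b). ∎

Our simplex steps use no tolerances.

- A *primal step* does nothing if $\hat\sigma_N\ge0$. Otherwise any $k$ with $\hat\sigma_k<0$ enters, and an index $i$ minimizing $\hat\xi_i/\hat T_{ik}$ over $\hat T_{ik}>0$ leaves.
- A *dual step* does nothing if $\hat\xi_B\ge0$. Otherwise any $i$ with $\hat\xi_i<0$ leaves, and an index $k$ minimizing $\hat\sigma_k/(-\hat T_{ik})$ over $\hat T_{ik}<0$ enters.

Let $t$ and $g$ be small powers of two, to be chosen below. A *checkpoint* is a triple $(B,p^0,q^0)$ such that $p^0,q^0\in[\gamma,3n]^n$ and $B$ is $(t/8)$-safe for these shifts. A *trial of type* $j\in\{0,1,\dots,n\}$ starts at a checkpoint and proceeds as follows.

1. Draw vectors $\alpha,\alpha'\in R^n$ of independent standard exponential variables. Abandon the trial if a computed entry exceeds $3n$. With $e_0=0$, put
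$$p^1=\gamma(\mathbf 1+\alpha),\qquad q^1=\gamma(\mathbf 1+\alpha')-\tfrac14e_j.$$
2. For $\lambda=g^5,2g^5,\dots,1$, first set $p=(1-\lambda)p^0+\lambda p^1$ and make a dual step. Then set $q=(1-\lambda)q^0+\lambda q^1$ and make a primal step.
3. *Accept* the trial if, for the final basis, $\|\hat T\|\le2/t$ and all computed values are at least $t/2$.

The trial is also abandoned if the solver refuses or a ratio test has no candidate. In a trial that passes step 1,

$$\gamma\le\gamma(1+\alpha_i),\ \gamma(1+\alpha_i')\le4n\gamma=\frac1{64n}.\tag{3.5}$$

In the analysis, $p$ and $q$ are defined by the exact variates. Their rounding is included in the residuals in the proof of Lemma 3.3.

**LEMMA 3.5.** *There are $t$ and $g$, depending only on $n$ and satisfying $1/t,1/g\preceq1$, and an absolute constant $C_0$, such that the following hold when the widths are valid and $\eta\le n^{-C_0}$.*

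*(a) An accepted trial ends at a $(t/4)$-safe basis, whose computed values have errors at most $1/8$.*

*(b) If $j=0$ or $z_j>1/2$, a trial of type $j$ is accepted with probability at least $1/2$, whatever the rounding errors.*

*Proof.* Until the last paragraph we assume the hypothesis of (b). Step 1 abandons the trial with probability at most $2ne^{-2n}\le1/8$. Otherwise $P,Q\in[\gamma,4n]^n$ throughout the trial.

At the final shifts, Lemma 3.4 applies with $\omega=\gamma$. The optimal basis there fails to be $t$-safe with probability at most $t^2\mathbb E\tau^2+nt/\gamma\preceq t$. Choose $t\le1/2$ so that this probability is at most $1/8$. Put $\lambda_0=t^2/(1024n^2)$, and require

$$g\le\min\{t/16,\ \lambda_0,\ 1/(16n^2R)\}.$$

Call each pair of shifts met in the trial a *point*. Consecutive points differ by at most $4ng^5$. By (3.3), the values of a fixed basis at consecutive points differ by at most $\beta\tau$, where $\beta=4n^2g^5$. Call a point *good* if it has a $g^6$-safe basis for which

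$$\text{all values exceed }\beta\tau,\qquad\text{or}\qquad\tau\le1/g\text{ and at most one value is below }g.\tag{3.6}$$

*All points are likely to be good.* Suppose first that the parameter of $p$ or of $q$ is below $\lambda_0$. Then both parameters are at most $2\lambda_0$. If step 1 was passed, the values of the checkpoint basis have moved by at most $n(8/t)\,8n\lambda_0=t/16$. This basis is still $(t/16)$-safe, so the point is good.

At any other point, Lemma 3.4 applies with $\omega=\lambda_0\gamma$, and $1/\omega\preceq1$. The optimal basis fails to be $g^6$-safe with probability at most

$$g^{12}\mathbb E\tau^2+ng^6/\omega\preceq g^6.$$

If (3.6) fails, then some value is at most $\beta\tau$, and either $\tau>1/g$ or a second value is below $g$. By conditioning on the basis, we bound the probability of this event by

$$\frac{n\beta}{\omega}\,\mathbb E[\tau;\ \tau>1/g]+\frac{n^2\beta g}{\omega^2}\,\mathbb E\tau\ \le\ \frac{2n^2\beta g}{\omega^2}\,\mathbb E\tau^2\ \preceq\ g^6.$$

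There are at most $2g^{-5}$ such points. We can therefore choose $g$, with $1/g\preceq1$, so that they are all good with probability at least $7/8$.

Now choose $C_0$ so that $\Pi\eta\le g^{24}$. By Lemma 3.3, computed values and tableau entries have errors at most $g^{12}$ at every basis with $\tau\le g^{-6}$.

*The steps follow the optimal basis through good points.* Suppose that the algorithm holds the optimal basis $B$ of a good point and moves to another good point by changing $q$. If $B$ remains optimal, it is $g^6$-safe at the new point, and the primal step does nothing.

Otherwise some new value $\sigma_k$ is negative. Its old value was at most $\beta\tau$, so the second alternative of (3.6) held at the old point. Since $\beta\tau\le4n^2g^4\le g/2$, at the new point we have

$$\tau\le1/g,\qquad -4n^2g^4\le\sigma_k<0,\qquad \xi_B\ge g\mathbf 1,\qquad\sigma_l\ge g/2\quad(l\in N,\ l\ne k).$$

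At the intermediate cost vector where $\sigma_k=0$, the whole edge obtained by increasing $\xi_k$ is optimal. It is therefore bounded by $R$. Thus the exact ratio test gives an index $i$ and a step $\theta=\xi_i/T_{ik}\le R$. In particular, $T_{ik}\ge g/R\ge g^2$.

The exact pivot gives a primal feasible basis $B'$ with

$$\sigma_i'=-\frac{\sigma_k}{T_{ik}}>0,\qquad\sigma_l'=\sigma_l-\sigma_k\frac{T_{il}}{T_{ik}}\ge\frac g2-4n^2Rg^2>0.$$

So $B'$ is optimal at the new point, and hence $g^6$-safe. It follows that

$$-\sigma_k=\sigma_i'T_{ik}\ge g^8,\qquad\xi_l-\theta T_{lk}\ge g^6\quad(l\in B,\ l\ne i).$$

Thus $k$ is the only index with a negative computed reduced cost, and $\hat T_{ik}>0$. The ratio $\hat\theta=\hat\xi_i/\hat T_{ik}$ differs from $\theta$ by at most $4g^9$, so

$$\hat\xi_l-\hat\theta\hat T_{lk}\ge g^6-10g^8\ge g^6/2\qquad(l\in B,\ l\ne i).$$

Every competing ratio therefore exceeds $\hat\theta$ by at least $g^7/4$. Rounding the quotients cannot close this gap, since $\hat\theta\le2/g$ and $\varepsilon\le g^{24}$. The computed step therefore produces $B'$.

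A change of $p$ is handled in the same way, with $(W,P,\xi,B,T)$ and $(W^\perp,Q,\sigma,N,-T^T)$ interchanged.

Altogether, with probability at least $5/8$ the trial ends at a $t$-safe basis, and it is then accepted. This proves (b).

For (a), consider an accepted trial of any type. Lemma 3.3(b) shows that it ends at a basis with $\tau\le4/t\le g^{-6}$. The errors are then at most $g^{12}\le t/4\le1/8$, and (a) follows. ∎

## 4. PRINCIPAL RESULT

A trial of type $j\ge1$ makes variable $j$ cheaper. Its outcome tells us which of the two widths of that variable can be halved.

**ALGORITHM 4.1.** The input is a problem satisfying condition (1) of Definition 3.1, together with a power of two $\rho\le1/2$. Put $\Lambda=2\log_2(1/\rho)$ and $\kappa=\lceil\log_2(4(n+1)\Lambda)\rceil$. Start with $u=v=\mathbf 1$, the identity basis $B$, and the shifts

$$p_B=3n\mathbf 1,\qquad p_N=\mathbf 1,\qquad q_B=\mathbf 1,\qquad q_N=3n\mathbf 1.$$

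Perform the following stage $\Lambda$ times, and return the basis of the last checkpoint.

1. Make up to $\kappa$ trials of type 0 from the checkpoint. The end of the first accepted trial becomes the new checkpoint. If none is accepted, stop without an answer.
2. For each $j=1,\dots,n$, make $\kappa$ trials of type $j$ from the new checkpoint. *Mark* $j$ if one of them is accepted and ends with $\hat\xi_j\le1/4$.
3. For each marked $j$, halve $u_j$ and double the checkpoint's $p_j$. For each unmarked $j$, halve $v_j$ and double the checkpoint's $q_j$.

**LEMMA 4.2.** *Algorithm 4.1 always stops after $\preceq\Lambda\log_2\Lambda$ operations and solver calls. If the problem is normalized with margin $\rho$ and $\varepsilon\le n^{-C_0}\rho$, it returns $B^*$ with probability at least $3/4$.*

*Proof.* There are at most $(n+1)\kappa\Lambda$ trials, each with at most $2g^{-5}$ steps. This gives the operation count.

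Initially the widths are valid, and (3.2) shows that the identity basis is 1-safe. Suppose that a stage begins with valid widths and a checkpoint. By Lemma 3.5, step 1 fails with probability at most $2^{-\kappa}$, and otherwise yields a $(t/4)$-safe basis.

Consider the end of an accepted trial of type $j\ge1$. The entries of $a$ and $z$ lie in $[0,1]$, and $a_iz_i=0$ for all $i$. By (3.5),

$$P^TQ\le\tfrac1{32}-\tfrac14a_j.$$

The left side of (3.4) is at least $\xi_j(z_j-\frac14)$. Hence

$$a_j+(4z_j-1)\,\xi_j\le\tfrac18.\tag{4.1}$$

If the trial marks $j$, then $\xi_j\le3/8$, and (4.1) gives $a_j\le1/2$. Halving $u_j$ therefore preserves validity.

Halving $v_j$ preserves validity unless $z_j>1/2$. In that case (4.1) gives $\xi_j\le1/8$, so every accepted trial marks $j$. By Lemma 3.5(b), $j$ then remains unmarked with probability at most $2^{-\kappa}$.

Step 3 leaves the problem (3.1) unchanged. It decreases no value and at most doubles $\tau$, so it leaves a checkpoint. Thus, with probability at least $1-(n+1)\Lambda2^{-\kappa}\ge3/4$, all stages are completed with valid widths.

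At the end $u_jv_j=\rho^2$ for all $j$, and all shifts lie in $(0,1/(32n)]$. By Lemma 3.2, $u_j\le\rho$ for $j\notin B^*$ and $v_i\le\rho$ for $i\in B^*$. Hence the shifts $p_j$ with $j\notin B^*$ and $q_i$ with $i\in B^*$ change $b$ and $c$ by at most $\rho$, which leaves $B^*$ optimal. The remaining shifts only increase its values. So $B^*$ is optimal for (3.1). The checkpoint basis is strictly optimal, and must equal $B^*$. ∎

**THEOREM 4.3.** *There are an absolute constant $C$ and a randomized algorithm with the following properties. Its input is any problem with $\|d\|\le1$ and a power of two $\rho$ satisfying $n^C\varepsilon\le\rho\le1/2$. Its pivots are primal and dual simplex steps on the matrix $[A,I]$.*

*(a) It stops after at most $n^C\log_2^4(2/\rho)$ operations and solver calls.*

*(b) Any answer consists of an exactly optimal basis $B$ of $d$ and the computed basic solution $x^\varepsilon$. This vector is an exact optimal solution of a problem $(A+E,b,c)$ with $\|E\|\le\varepsilon$.*

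*(c) If $\rho<\rho(d)$, an answer is given with probability at least $3/4$.*

The radius need not be known, since one can take the smallest admissible $\rho$.

*Proof.* Let $\nu$ be the least power of two with $\nu\ge n+1$. For every pair of powers of two $X,Y\in[1,1/\rho]$, run Algorithm 4.1 with parameter $\rho/(4\nu)$ on

$$\min\Big\{\frac{c^Tx+2Y\,\mathbf 1^Tx'}{\nu Y}:\ Ax+x'=\frac bX,\ \ x,x'\ge0\Big\}.\tag{4.2}$$

If it returns a set $B$ of original columns, make two tests on the original problem, with $\theta=\rho/8$.

1. For the right-hand sides $b$ and $b\pm\theta Xe_k$, $1\le k\le m$, the computed basic solutions must be nonnegative and have norm at most $2X$.
2. For the costs $c\pm\theta Ye_j$, $1\le j\le n$, the computed multipliers must have norm at most $2Y$, and the computed nonbasic reduced costs must be nonnegative.

Return the first $B$ that passes, with the solution computed for $b$. Lemma 4.2 gives (a).

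(b) Suppose that $B$ passes. The closed convex set $\{A_Bw:0\le w\le2X\mathbf 1\}$ contains points at distance $\preceq\varepsilon X$ from all of $b\pm\theta Xe_k$. A linear functional with coefficients of absolute sum one has a coefficient of modulus at least $1/n$. Its maximum over this set therefore exceeds its value at $b$ by at least $\theta X/(2n)$, if $C$ is large enough. By separation, the set contains the cube of radius $\theta X/(2n)$ about $b$. So $B$ is a feasible basis.

In the same way, the set

$$\mathcal C=\{A^Ty+s:\ \|y\|\le2Y,\ s\ge0,\ s_B=0\}$$

contains the cube of radius $\theta Y/(2n)$ about $c$. So $B$ is optimal.

We have $x^\varepsilon\ge0$ and $(A+E)x^\varepsilon=b$, where $E$ is the solver's perturbation padded with zero columns. If $\|y\|\le2Y$, then $c-E^Ty\in\mathcal C$. The affine map

$$y\mapsto A_B^{-T}(c-E^Ty)_B$$

therefore sends the cube $\|y\|\le2Y$ into itself, and has a fixed point. At that point $c-(A+E)^Ty$ is nonnegative and vanishes on $B$. Thus $x^\varepsilon$ is optimal for $(A+E,b,c)$.

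(c) Let $B$ be optimal for all data within $\rho$ of $d$, with solutions $x^*,y^*$ at $d$. For every $r$,

$$\|A_B^{-1}r\|\le\|r\|/\rho,\qquad\|A_B^{-T}r\|\le\|r\|/\rho.\tag{4.3}$$

Indeed, if $w=A_B^{-1}r\ne0$ and $|w_k|=\|w\|$, then $A_B-re_k^T/w_k$ is singular, so $\|r\|/\|w\|>\rho$. The transpose is treated in the same way.

Let $X$ and $Y$ be the least powers of two that are at least $\max(1,\|x^*\|)$ and $\max(1,\|y^*\|)$, respectively. By (4.3), this pair is among those listed. We claim that

$$B\text{ is optimal for }(A,b+r,c+f)\quad\text{if }\|r\|\le\rho X/4,\ \ \|f\|\le\rho Y/4.\tag{4.4}$$

Primal feasibility is immediate if $X=1$. If $X>1$, then $\|x^*\|>X/2$, so $w=A_B^{-1}(b+r)$ has a component with $|w_k|\ge X/4$. Now $(A_B-re_k^T/w_k)w=b$, and this perturbation has norm at most $\rho$. Hence $w\ge0$.

Dual feasibility is immediate if $Y=1$. If $Y>1$, then $y=A_B^{-T}(c+f)_B$ has a component with $|y_k|\ge Y/4$. The vector $c+f-A^Ty$ is the vector of reduced costs of $B$ for the data $(A-e_kf^T/y_k,b,c)$. These data are within $\rho$ of $d$, so the vector is nonnegative. This proves (4.4).

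Under the perturbations in (4.4), the multipliers have norm at most $5Y/4$. The artificial columns, with unscaled cost $2Y$, therefore keep positive reduced costs, even if their own costs change by $\rho Y/4$. At the unperturbed data, all unscaled reduced costs are at most $(n+1)Y$. Thus (4.2) is normalized with margin $\rho/(4\nu)$. By Lemma 4.2, its run returns $B$ with probability at least $3/4$.

It remains to check that $B$ passes the tests. The solver does not refuse, because $\varepsilon<\rho$. Each vector $w$ computed in test 1 satisfies $A_Bw=b+r$, where

$$\|r\|\le\rho X/8+n^{O(1)}\varepsilon(X+\|w\|),\qquad\|w\|\le X+\|r\|/\rho.$$

For $C$ large enough, these inequalities give $\|w\|\le2X$ and $\|r\|\le\rho X/4$. So $w\ge0$ by (4.4).

Likewise, the multipliers and reduced costs computed in test 2 are exact for a cost vector $c+f$. The same two inequalities hold with $f,\hat y,Y$ in place of $r,w,X$. Hence test 2 is passed as well. ∎

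We now remove the assumption that the radius is positive.

**THEOREM 4.4.** *The algorithm of Theorem 4.3, preceded by a random perturbation of the data, is well behaved with constant*

$$K=n^{C'}\binom nm,$$

*where $C'$ is an absolute constant. It uses at most $n^{C'}\log_2^4(1/\varepsilon)$ operations and solver calls. Every answer is an exact optimal solution of a problem within $K\varepsilon$ of $d$.*

*Proof.* Let $\rho$ be the least power of two with $\rho\ge n^C\varepsilon$, and let $\delta$ be the least power of two with $\delta\ge48n^4\binom nm\rho$. Choose $C'$ so that $\delta+3\rho\le K\varepsilon$, and recall that $K\varepsilon\le1$.

Add independent variables, uniform on $[-\delta,\delta]$, to all entries of $d$. Call the exact result $d^\sharp$ and the computed result $\tilde d$. Then $\|\tilde d-d^\sharp\|\le\rho$ and $\|\tilde d\|\le2$. Apply Theorem 4.3 to $\tilde d/2$, which has the same optimal solutions as $\tilde d$. Any answer is exactly optimal for data within $2\varepsilon$ of $\tilde d$, and hence within $K\varepsilon$ of $d$.

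Suppose now that all problems within $K\varepsilon$ of $d$ are solvable. Consider the submatrices of order $m$ of $[A^\sharp,b^\sharp]$, and those of order $m+1$ of $A^\sharp$ with the row $c^{\sharp T}$ appended. There are at most $3n\binom nm$ of them.

If such a matrix has order $l$ and is within $4\rho$ of a singular matrix, then one of its columns is within Euclidean distance $4\rho\,l^{3/2}$ of the span of the others. Condition on the other columns. A unit vector normal to them has a component of modulus at least $l^{-1/2}$. The probability of the event for a specified column is therefore at most $4\rho\,l^2/\delta$. Summing over columns and submatrices gives at most

$$3n\binom nm\cdot\frac{4\rho n^3}{\delta}\le\frac14.$$

With probability at least $3/4$, then, all these minors are nonzero and keep their signs within distance $3\rho$ of $\tilde d$. In this case $\tilde d$ is solvable and has full row rank, so it has an optimal basis. By Cramer's rule, the signs of the minors determine the signs of the basic variables and reduced costs. Thus $\rho(\tilde d/2)\ge3\rho/2$. An answer is given with probability at least $(3/4)^2>1/2$. ∎

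**COROLLARY 4.5.** *For every scaled regular problem and all sufficiently small $\varepsilon$, repeated runs produce an answer almost surely, after at most two runs on average. The answer is exactly optimal for data within $n^{C'}\binom nm\varepsilon$ of the given data.*

The negative argument in [19] concerns a solve with the basic system of the given data. Here the final system has first been perturbed. The next section shows how large that perturbation has to be.

## 5. NECESSITY OF AN EXPONENTIAL CONSTANT

We widen the definition of a simplex-type algorithm in [19] to allow perturbed data.

**DEFINITION 5.1.** An algorithm is *simplex-type with perturbation $K$* if every answer has the form $x_N=0$ and $x_B=w$ or $x_B=w_+$. Here $B$ is a basis of some $d'$ with $\|d'-d\|\le K\varepsilon$, and $w$ is the solver's output for $A_B'w=b'$.

There is no restriction on how $d'$ and $B$ are found. The algorithm of Theorem 4.4 is of this type.

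**THEOREM 5.2.** *There is a constant $c_0>0$ such that, for infinitely many $n$ and suitable $m<n$, the following holds with some $K\ge2^{c_0n}$. For every sufficiently small $\varepsilon$ there is a scaled problem $d$ of size $m\times n$ such that:*

*(a) all problems within $K\varepsilon$ of $d$ are regular;*

*(b) for every such problem $d'$ and every basis $B$ of $d'$, the solver has an admissible output $w$ for which neither $w$ nor $w_+$, padded with zeros, is a $K$-solution of $d$.*

We use the fact that the regular $2^r$-gon is an affine image of a polytope with $O(r)$ facets [5, 12]. Such polytopes have been used for lower bounds on pivot counts in [17], and anisotropic scaling for the same purpose in [6].

*Proof.* Take $r$ large. After a choice of coordinates and a translation of the polygon, the polytope is

$$D=\{y\in R^l:\ G^Ty\le h\},\qquad h>0,$$

and the polygon is its projection onto the first two coordinates. For large $r$ we have $l\ge3$.

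Two directions that are maximized at a common point of the polygon make an angle of at most $2\pi/2^r$. The polytope depends continuously on $G$. By compactness, the bound $4\pi/2^r$ holds after any sufficiently small change of $G$. Make such a change so that all minors of $G$ are nonzero. Then scale the inequalities so that $\|G\|,\|h\|\le1$.

Put $K=2^r/300$ and $\omega=\sqrt\varepsilon$. Let $G_\omega$ be $G$ with its first two rows multiplied by $\omega$. Define $d$ by

$$A=\begin{pmatrix}1&0\\0&G_\omega\end{pmatrix},\qquad b=(1,\,4K\varepsilon,\,0,\dots,0)^T,\qquad c=\begin{pmatrix}1\\h\end{pmatrix},$$

with rows and columns numbered from 0. Here $n=O(r)$, and $n\to\infty$ as $r\to\infty$. So $K\ge2^{c_0n}$ for a suitable $c_0$. From now on $r$ is fixed and $\varepsilon\to0$.

Call a problem within $K\varepsilon$ of $d$ *nearby*. After rows 1 and 2 are divided by $\omega$, all nearby problems converge to the problem with matrix $\operatorname{diag}(1,G)$, right-hand side $(1,0,\dots,0)^T$ and costs $c$.

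This limit problem is regular. Indeed, boundedness of $D$ gives $G$ full row rank and a positive null vector, and $c>0$. Its only optimal solution is $(1,0,\dots,0)^T$. Robinson's theorem gives (a). It also shows that optimal solutions of nearby problems converge to this vector, and that their dual optimal solutions, in the row-scaled form, are bounded.

We record a consequence of the equations. Suppose that vectors $(x_0,x)$ satisfy the equations of nearby problems, with $x_0\to1$ and $x/\omega\to\xi$. Dividing the original rows 1 and 2 by $\varepsilon$, and the later rows by $\omega$, we obtain

$$G\xi=(f,0)\quad\text{for some }f\in F=[2K,6K]\times[-2K,2K].\tag{5.1}$$

Assume that (b) fails along a sequence $\varepsilon\to0$. For each $\varepsilon$ in it, choose $d'$ and $B$ such that every admissible $w$ yields a $K$-solution, either directly or after truncation. Pass to a subsequence on which $B$ is constant. Since optimal solutions have $x_0\to1$, we must have $B=\{0\}\cup J$ with $|J|=l$. Passing to a further subsequence, we may assume that components 1 and 2 of $(b'-A_0')/\varepsilon$ converge to some $f\in F$. Here $A_0'$ is column 0 of $A'$.

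Define the linear map $\ell:R^2\to R^J$ by $\ell(\phi)=G_J^{-1}(\phi,0)$. For $e\in\{0,\pm e_1,\pm e_2\}\subset R^2$, let the solver subtract $\varepsilon e/2$ from the entries of column 0 in rows 1 and 2. This perturbation is admissible. The row-scaled basic matrix tends to the nonsingular matrix $\operatorname{diag}(1,G_J)$, and the output satisfies

$$w_0\to1,\qquad w_J/\omega\to\xi:=\ell(f+e/2).$$

By assumption, some nearby problem has an optimal solution $(x_0,x)$ within $O(\varepsilon)=o(\omega)$ of $w$ or $w_+$. Since $x\ge0$, in both cases $x/\omega$ tends to $\xi_+$, padded with zeros. By (5.1), $G_J\xi_+=(f',0)$ with $f'\ne0$.

Let $H$ consist of the last $l-2$ rows of $G_J$. All its minors are nonzero, so every nonzero null vector of $H$ has at least $l-1\ge2$ nonzero entries. The vector $\xi_+$ is such a null vector. Then $\xi_+-\xi$ is a null vector with at most one nonzero entry, so it is zero. We have shown that

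$$\ell(f+e/2)\ge0\qquad\text{for }e=0,\pm e_1,\pm e_2.\tag{5.2}$$

No component of $\ell$ vanishes identically. Otherwise the two-dimensional null space of $H$ would be supported on $l-1$ columns of rank $l-2$, which is impossible. Hence (5.2) implies $\ell(f)>0$.

For $e=0$, the nearby optimal solutions are therefore eventually positive on $J$. By complementary slackness, a limit point of their dual solutions gives $y\in D$ with $G_J^Ty=h_J$. By (5.2), this $y$ maximizes both directions $(f\pm e_2/2,0)$ over $D$. The sine of the angle between these directions is at least

$$\frac{2K}{(6K)^2+(2K+\frac12)^2}\ge\frac1{22K}>\frac{4\pi}{2^r}.$$

This contradicts the choice of $G$. ∎

**COROLLARY 5.3.** *For the sizes in Theorem 5.2, suppose that an algorithm is simplex-type with perturbation $K'$ and is well behaved with constant $K'$ for every admissible solver. Then $K'>2^{c_0n}$, even if the algorithm is randomized.*

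*Proof.* Suppose that $K'\le2^{c_0n}$. Run the algorithm on the problem of Theorem 5.2, with a solver that returns the output in (b) for every basic system of nearby data. By (a), the algorithm must answer with positive probability. By (b), no answer is a $K'$-solution. ∎

This bound concerns the worst errors allowed by normwise backward stability. It does not assert that a particular factorization commits those errors, and it does not cover algorithms that form their answers in other ways.

## 6. CONCLUSION

With random shifts of the right-hand side and the costs, the precision needed by the simplex method is governed by the optimal basis alone. When $\rho(d)>0$, it suffices to carry $O(\log n)$ digits beyond $\log_2(1/\rho(d))$. The number of pivots is polynomial in $n$ and $\log(1/\rho(d))$, and no assumption about cycling is needed.

For degenerate problems, an initial perturbation of the data gives good behavior with constant $n^{O(1)}\binom nm$. For algorithms that read their answer from a normwise backward stable solve with a slightly perturbed basic system, this exponential growth cannot be avoided.
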